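# Horizon-Free Global Convergence of Policy Gradient for Finite Horizon Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient algorithms for finite horizon constrained Markov decision processes keep a separate parameter for each time instant. With function approximation, they are known to reach stationary points, and efficient global guarantees require a policy class with small approximation error. We show that no such requirement is needed when past decisions have a bounded effect on future returns. For an arbitrary smooth policy class, the last iterate of a Lagrangian policy gradient recursion with added Gaussian noise is, in expectation, feasible and globally optimal up to $\epsilon$ per stage. For long horizons it matches even the best feasible mixture of policies from the class. If the chain forgets its state in $\tau$ steps and each instant has $y$ parameters, then at any fixed accuracy $\exp(\tilde O(y\tau))$ episodes suffice, up to a polylogarithmic factor in the number of constraints. This number does not depend on the horizon or on the numbers of states and actions. We also show that every algorithm needs $\exp(\Omega(y\tau))$ episodes, and that our threshold for a long horizon is optimal up to a logarithm.

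## I. Introduction

In a Constrained Markov Decision Process (C-MDP), an agent maximizes an expected reward while keeping several expected costs below given thresholds [1]. Lagrangian actor-critic algorithms for this problem go back to [2]. Guin and Bhatnagar [3] developed one for a finite horizon $H$, with time-varying dynamics and a separate actor for each instant. When the critic error is small, their actor converges to a neighborhood of the stationary points of the Lagrangian. They attribute the algorithm's good performance to the separate actors, and they leave its sample complexity open.

With a restricted policy class, a stationary point can be far from the best policy in the class, and the duality gap can be positive. Global results for policy gradient therefore rely on closure properties of the class [4], or carry an additive approximation error [5]. For C-MDPs, such an error appears in [6], and it remains in the average reward setting of [7]. Recent last-iterate results treat tabular models, linear approximation, or suitably rich critic classes [8], [9]. The parametric duality bound of [10] needs a nearly universal class. These results do not show that the best policy of a poor class is found. For restricted classes, [11] changes the method to a $k$-step gradient in order to escape local optima.

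Adding noise is the classical way to make a gradient method converge globally [12]. The general finite-time bounds are exponential in the dimension [13], which here is proportional to $H$. We show that the relevant dimension is only the number of parameters in one forgetting time. This holds even though the constraints couple all $H$ instants.

The proof draws on three earlier ideas.

- One-dimensional spin systems relax quickly at every temperature [14]. We use the canonical path form of this principle [15], [16], with time as the one dimension.
- Convex mean-field interactions can be handled by an entropy inequality with a small defect [17]. In our setting, blocks of time play the role of particles.
- Discrete Langevin steps can be analyzed by interpolation [18].

A duality gap that is small relative to the size of the problem is classical for separable programs [19].

### Our contributions:

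1. We prove a global, last-iterate guarantee for policy gradient in finite horizon C-MDPs with an arbitrary smooth policy class (Theorem 2). It assumes no realizability, coverage or gradient domination, and it has no approximation error term.
2. The number of iterations is independent of the horizon. Under a forgetting condition, so is the number of episodes. To our knowledge, no such guarantee was known even without constraints.
3. Under a Slater condition, the learned policy is exactly feasible with constant probability. It then meets the budgets in all but an exponentially small fraction of its episodes (Corollary 1).
4. We show that the exponential dependence on $y\tau$, the horizon threshold, and the use of separate parameters are all necessary (Theorems 3 and 4).

## II. The framework and problem formulation

We use the model of [3]. The state and action sets $S$ and $A$ are finite. At instant $h=0,\dots,H-1$, the agent in state $X_h$ takes action $Z_h$ and moves to $X_{h+1}\sim p_h(X_h,Z_h,\cdot)$. This transition yields a reward $r_h$ and costs $g^{(1)}_h,\dots,g^{(M)}_h$, where $M\ge1$. We include terminal payments in the last transition and scale all rewards and costs to $[0,1]$. The law of $X_0$ is fixed. The agent learns about the model only by running episodes.

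A policy is a tuple $\theta=(\theta_0,\dots,\theta_{H-1})$, under which $Z_h\sim\mu_{\theta_h}(X_h,\cdot)$. The parameterization may depend on $h$. Each $\theta_h$ lies in the torus $(\mathbb R/\mathbb Z)^y$, so the whole parameter set $\Theta$ has volume one. A parameter confined to $[-c,c]$ is covered by writing it as $c\sin 2\pi u$. We write $\nabla_h$ for $\nabla_{\theta_h}$ and $|\cdot|$ for the Euclidean norm. Matrices carry the operator norm.

Let
$$m_h(\theta)=\mathbb E^\theta\big[(r_h,g_h^{(1)},\dots,g_h^{(M)})\big],\qquad F(\theta)=\sum_h m_h(\theta).$$
The coordinates of $F$ are the total reward $F^{(0)}=J$ and the total costs $F^{(k)}=S^{(k)}$. Given thresholds $\alpha^{(k)}$, define the violation and the optimal values
$$\mathcal V(\theta)=\max_{1\le k\le M}\big(S^{(k)}(\theta)-\alpha^{(k)}\big)^+,\qquad J^*=\max\{J(\theta):\mathcal V(\theta)=0\},$$
$$J^\circ=\max\{v_0: v\in\operatorname{conv}F(\Theta),\ v_k\le\alpha^{(k)}\text{ for }1\le k\le M\}.$$
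We assume that some policy in the class is feasible. The number $J^\circ\ge J^*$ is the best feasible reward when a policy may be drawn at random before each episode. By the minimax theorem, it is also the value of the Lagrangian dual.

**Assumption 1.** Each $\mu_{\theta_h}(s,a)$ is positive and twice continuously differentiable in $\theta_h$. For some $G\ge1$, the score $\psi_h=\nabla_h\log\mu_{\theta_h}$ satisfies $|\psi_h(s,a)|\le G$, and $\sum_a\|\nabla_h^2\mu_{\theta_h}(s,a)\|\le G^2$.

**Assumption 2.** There are constants $B\ge0$ and $L\ge1$ with the following properties.

(i) If $\theta$ and $\theta'$ agree at the instants $h,\dots,l$, then $\big\|\sum_{t=h}^l(m_t(\theta)-m_t(\theta'))\big\|_\infty\le B$.

(ii) For all $h$ and $k$, we have $|\nabla_hF^{(k)}|\le L$ and $\|\nabla^2F^{(k)}\|\le L$.

**Remark 1.** Assumption 1 does not ask the class to be expressive. It allows small smooth neural networks, Gibbs policies with poor features, and policies that see only part of the state. The constant $B$ measures how much earlier decisions affect later returns. It is zero if actions do not affect the states, however persistent those states are.

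The following condition is sufficient for Assumption 2. It does not require a stationary distribution, nor that any particular state be visited.

**Assumption 3.** There is an integer $\tau\ge1$ such that, for all $\theta\in\Theta$, $h\le H-\tau$ and $s,s'\in S$, the laws of $X_{h+\tau}$ started from $X_h=s$ and from $X_h=s'$ are within total variation distance $1/2$.

We use the policy gradient theorem [3, Theorem 1] in the form
$$\nabla_hF^{(k)}(\theta)=\mathbb E^\theta\big[\psi_h(X_h,Z_h)\,Q_h^{(k)}(X_h,Z_h)\big],\tag{1}$$
where $Q_h^{(k)}$ is the action-value function of coordinate $k$. The *span* of a function is its maximum minus its minimum.

**Theorem 1.** *Assumptions 1 and 3 imply Assumption 2 with $B=2\tau$ and $L=15G^2\tau^2$.*

*Proof.* Put $\delta(i)=2^{-\lfloor i/\tau\rfloor}$, so that $\sum_{i\ge0}\delta(i)=2\tau$. Iterating Assumption 3 gives, for $t\ge h$ and any function $\varphi$,
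$$\operatorname{span}\mathbb E^\theta[\varphi(X_t)\mid X_h=\cdot\,]\le\delta(t-h)\operatorname{span}\varphi.\tag{2}$$
Hence the expected total of any coordinate over $h,\dots,l$, as a function of $X_h$, has span at most $2\tau$. This function depends only on $\theta_h,\dots,\theta_l$, which proves (i).

It follows that $Q^{(k)}_h$ has span at most $1+2\tau\le3\tau$. Since $\sum_a\mu_{\theta_h}(s,a)=1$, we may subtract a constant from $Q^{(k)}_h$ when differentiating. Thus
$$\chi_h(s)=\sum_a\nabla_h\mu_{\theta_h}(s,a)\,Q_h^{(k)}(s,a)$$
has norm at most $3G\tau$, and so does $\nabla_hF^{(k)}=\mathbb E^\theta\chi_h(X_h)$. Likewise, $\|\nabla_h^2F^{(k)}\|\le3G^2\tau$.

For $h<t$, the function $\chi_t$ does not depend on $\theta_h$. Therefore
$$\nabla_h\nabla_tF^{(k)}=\mathbb E^\theta\big[\psi_h(X_h,Z_h)\,\mathbb E^\theta[\chi_t(X_t)\mid X_{h+1}]^T\big].$$
The score has mean zero, so (2) bounds the norm of this matrix by $3G^2\tau\,\delta(t-h-1)$. The norm of the symmetric Hessian is at most the largest row sum of its block norms. That sum is at most $3G^2\tau(1+4\tau)\le L$. ∎

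## III. Noisy Policy Gradient Algorithm for Finite Horizon Constrained MDPs

Fix an accuracy $\epsilon\in(0,1]$ and a penalty weight $\rho\ge1$. Put $\Lambda=1+\rho$ and $\kappa=\rho\log(M+1)/\epsilon$. To a vector $v$ of total costs we assign the multipliers
$$\lambda^{(k)}(v)=\frac{\rho\,e^{\kappa(v_k-\alpha^{(k)})/H}}{1+\sum_{i=1}^Me^{\kappa(v_i-\alpha^{(i)})/H}}.\tag{3}$$

**Algorithm 1.** *Input:* step-size $b$, inverse temperature $\beta$, batch size $K$ and window $w$.

Draw $\theta(0)$ uniformly from $\Theta$. For $n=0,1,\dots$:

1. Run $K$ episodes under $\theta(n)$. Let $\hat v$ be their average total costs, and set $\hat\lambda=\lambda(\hat v)$.
2. Run $K$ fresh episodes under $\theta(n)$. For each $h$, let $Y_h(n)$ be the average over these episodes of
$$\psi_h(X_h,Z_h)\sum_{t=h}^{\min(h+w,H-1)}\Big(r_t-\sum_k\hat\lambda^{(k)}g_t^{(k)}\Big).$$
3. With independent standard Gaussian vectors $\zeta_h(n)$, update every actor:
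$$\theta_h(n+1)=\theta_h(n)+b\,Y_h(n)+\sqrt{2b/\beta}\;\zeta_h(n)\pmod 1.\tag{4}$$

This differs from the algorithm of [3] in three ways. The actors receive noise. The multipliers are computed from current cost estimates. Truncated returns replace the critic, with a bias controlled by forgetting as in [20].

We choose the inputs using the following constants, none of which involves $H$:
$$R=\Lambda(B+1),\qquad \ell=\lceil R/\epsilon\rceil,\qquad H_0=\frac{2\rho^2R\log(M+1)}{\epsilon^3},$$
$$\beta=\frac{2y}{\epsilon}\log\frac{e\Lambda L\sqrt y}{\epsilon},\qquad C=(\beta\Lambda L\ell)^2e^{6\beta R},\qquad \sigma^2=\frac{\epsilon}{4C\beta},$$
$$L'=\Lambda L+\rho\kappa L^2,\qquad b=\frac{\sigma^2}{5(\Lambda LL')^2},\qquad N=\Big\lceil\frac{2C\beta}{b}\log\frac\Lambda\epsilon\Big\rceil.$$
Under Assumption 3, we take $B$ and $L$ from Theorem 1 and set $w=\tau\lceil\log_2(2\Lambda G\tau/\sigma)\rceil$. Otherwise we set $w=H$. In both cases,
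$$K=\big\lceil2\sigma^{-2}\big(\Lambda^2G^2(w+1)^2+4L^2\rho^2\kappa^2\log(M+1)\big)\big\rceil.$$

## IV. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. Define
$$\Psi(v)=-v_0+\frac{\rho H}{\kappa}\log\Big(1+\sum_{k=1}^Me^{\kappa(v_k-\alpha^{(k)})/H}\Big),\qquad U(\theta)=\Psi(F(\theta)).$$
Let $U^\circ$ be the minimum of $\Psi$ over $\operatorname{conv}F(\Theta)$. The choice of $\kappa$ gives
$$U\ge-J+\rho\mathcal V,\qquad U^\circ\le-J^\circ+\epsilon H.\tag{5}$$
The function $\Psi$ is convex, with gradient $(-1,\lambda(v))$. Its Hessian is $\rho\kappa/H$ times a covariance matrix, and
$$\|\nabla\Psi\|_1\le\Lambda,\qquad |v^T\nabla^2\Psi\,v'|\le\frac{\rho\kappa}{H}\|v\|_\infty\|v'\|_\infty.\tag{6}$$
Since $|\nabla F^{(k)}|\le L\sqrt H$, the chain rule yields
$$|\nabla_hU|\le\Lambda L,\qquad\|\nabla^2U\|\le L'.\tag{7}$$

We first check that the algorithm estimates $-\nabla U$.

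**Lemma 1.** *For every $n$, $\mathbb E|Y(n)+\nabla U(\theta(n))|^2\le\sigma^2H$.*

*Proof.* Condition on $\theta(n)=\theta$ and fix $h$. Given the first batch, $Y_h(n)$ has variance at most $\Lambda^2G^2(w+1)^2/K$. By (1), its mean is $\nabla_hJ-\sum_k\hat\lambda^{(k)}\nabla_hS^{(k)}$ plus a truncation error.

This error vanishes if $w=H$. Under Assumption 3, the omitted part of each expected return, as a function of $X_{h+1}$, has span at most $\sum_{i\ge w}\delta(i)=2\tau2^{-w/\tau}$. Since the score has mean zero, the error is at most $\Lambda G\tau2^{-w/\tau}\le\sigma/2$.

Let $\eta=\max_k|\hat v_k-S^{(k)}(\theta)|/H$. Hoeffding's inequality gives $P(\eta^2>x)\le2Me^{-2Kx}$. Hence
$$\mathbb E\eta^2\le\frac{1+\log 2M}{2K}\le\frac{2\log(M+1)}K.$$
By (6), replacing $\hat\lambda$ by $\lambda(F(\theta))$ changes the gradient above by at most $L\rho\kappa\eta$. Therefore
$$\mathbb E|Y_h(n)+\nabla_hU(\theta)|^2\le\frac{\Lambda^2G^2(w+1)^2+4L^2\rho^2\kappa^2\log(M+1)}{K}+\frac{\sigma^2}2\le\sigma^2.$$
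Summing over $h$ proves the claim. ∎

For Lemmas 2–4, suppose that $H\ge H_0$. Divide the horizon into consecutive blocks of length $\ell$, the last possibly shorter. The blocks are used only in the analysis. Since $H\ge R/\epsilon$, there are at most $2\epsilon H/R$ of them.

Suppose that $\theta'$ differs from $\theta$ only within one block. Assumption 2(i), applied to the instants after that block, gives $\|F(\theta')-F(\theta)\|_\infty\le\ell+B\le2R/\epsilon$. With $u=\nabla\Psi(F(\theta))$, convexity and (6) give
$$0\le U(\theta')-U(\theta)-\langle u,F(\theta')-F(\theta)\rangle\le\frac{2\rho\kappa R^2}{\epsilon^2H}=\frac{RH_0}{H}\le R.\tag{8}$$

For a block $I$, let $U_I(\theta)$ be the minimum of $U$ over the parameters in $I$, with the others fixed as in $\theta$. The next lemma bounds the global suboptimality by the improvements available within single blocks.

**Lemma 2.** *For every $\theta$,*
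$$U(\theta)-U^\circ\le\sum_I\big(U(\theta)-U_I(\theta)\big)+6\epsilon H.$$

*Proof.* Let $u=\nabla\Psi(F(\theta))$, and let $\vartheta$ minimize $\langle u,F(\cdot)\rangle$ over $\Theta$. Then $F(\vartheta)$ also minimizes $\langle u,\cdot\rangle$ over $\operatorname{conv}F(\Theta)$. By convexity,
$$U(\theta)-U^\circ\le\langle u,F(\theta)-F(\vartheta)\rangle=\sum_I\Big\langle u,\sum_{t\in I}\big(m_t(\theta)-m_t(\vartheta)\big)\Big\rangle.$$
Let $\theta^I$ equal $\vartheta$ on $I$ and $\theta$ elsewhere. Before $I$, its stage means equal those of $\theta$. Apply Assumption 2(i) to $\theta^I,\vartheta$ on $I$, and to $\theta^I,\theta$ after $I$. This gives
$$\Big\|F(\theta)-F(\theta^I)-\sum_{t\in I}\big(m_t(\theta)-m_t(\vartheta)\big)\Big\|_\infty\le2B.$$
By (8), the term for $I$ is thus at most
$$U(\theta)-U(\theta^I)+R+2\Lambda B\le U(\theta)-U_I(\theta)+3R.$$
Summing over the at most $2\epsilon H/R$ blocks proves the claim. ∎

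For a probability measure $\nu$, write $\operatorname{Ent}_\nu(f)=\int f\log f\,d\nu-\int f\,d\nu\,\log\int f\,d\nu$. We use four standard facts from [21, Chapters 4 and 5].

* **(F1)** The uniform measure on $(\mathbb R/\mathbb Z)^d$ satisfies $\operatorname{Var}(f)\le\frac1{4\pi^2}\int|\nabla f|^2$ and $\operatorname{Ent}(f^2)\le\frac1{2\pi^2}\int|\nabla f|^2$.
* **(F2)** Suppose that $\operatorname{Ent}_\nu(f^2)\le c_1\int|\nabla f|^2d\nu+D\int f^2d\nu$ and $\operatorname{Var}_\nu(f)\le c_2\int|\nabla f|^2d\nu$ for all $f$. Then $\operatorname{Ent}_\nu(f^2)\le(c_1+(D+2)c_2)\int|\nabla f|^2d\nu$.
* **(F3)** Entropy under a product measure is at most the sum of the expected entropies in the individual factors.
* **(F4)** Reweighting a measure by $e^{V}$ multiplies its logarithmic Sobolev constant by at most $e^{\operatorname{span}V}$.

On a block, (F4) alone would give a constant exponential in $\beta\Lambda\ell$. Ordering the parameters in time removes the block length from the exponent.

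**Lemma 3.** *Fix a block $I$ and the parameters outside it. Let $\nu\propto e^{-\beta U}$ be the resulting density on the parameters in $I$. Every smooth positive density $q$ on these parameters satisfies*
$$\int q\log\frac q\nu\le C\int\Big|\nabla\log\frac q\nu\Big|^2q.$$

*Proof.* We first prove a variance inequality. Take two parameter values $x,x'$ for the block, both extended by the fixed outside parameters. Let $z^h$ follow $x$ before instant $h$ and $x'$ from $h$ on. Let $\bar z^h$ do the reverse. Assumption 2(i) gives
$$\|F(z^h)+F(\bar z^h)-F(x)-F(x')\|_\infty\le2B.$$
Use (8) with base point $x$, taking the upper bound for $z^h,\bar z^h$ and the lower bound for $x'$. This gives
$$U(z^h)+U(\bar z^h)-U(x)-U(x')\le2\Lambda B+2R\le4R,$$
and hence
$$\nu(x)\nu(x')\le e^{4\beta R}\,\nu(z^h)\nu(\bar z^h).\tag{9}$$

As $h$ passes through the block, $z^h$ moves from $x'$ to $x$. By the Cauchy–Schwarz inequality,
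$$\operatorname{Var}_\nu(f)\le\frac\ell2\sum_{h\in I}\iint\big(f(z^h)-f(z^{h+1})\big)^2\nu(x)\nu(x')\,dx\,dx'.$$
The map $(x,x')\mapsto(z,\bar z)=(z^h,\bar z^h)$ permutes coordinates. Also, $z^{h+1}$ is $z$ with $z_h$ replaced by $\bar z_h$. By (9), the $h$th integral is at most
$$e^{4\beta R}\iint\big(f(z)-f(z_{-h},\bar z_h)\big)^2\nu(z)\nu(\bar z)\,dz\,d\bar z.\tag{10}$$

Changing the parameter of one instant changes $U$ by at most $\Lambda(1+B)=R$. So the conditional density $\nu(\cdot\mid z_{-h})$ has maximum at most $e^{\beta R}$ times its minimum. In particular, it is at most $e^{\beta R}$, and so is the marginal density of $\bar z_h$. Bound that marginal by $e^{\beta R}$ and the conditional density by its maximum. Apply (F1) in the variable $z_h$, and then compare the maximum with the minimum. This bounds (10) by $\frac{e^{6\beta R}}{2\pi^2}\int|\nabla_hf|^2d\nu$. Thus
$$\operatorname{Var}_\nu(f)\le\ell e^{6\beta R}\int|\nabla f|^2d\nu.\tag{11}$$

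Next, let $\mathcal I=\int|\nabla\log(q/\nu)|^2q$. We have $-\log\nu\le\beta\Lambda(\ell+B)$, and (7) gives $|\nabla\log\nu|^2\le\beta^2\Lambda^2L^2\ell$. By (F1),
$$\int q\log\frac q\nu\le\frac1{8\pi^2}\int|\nabla\log q|^2q+\beta\Lambda(\ell+B)\le\frac{\mathcal I}{4}+D,\qquad D=2\beta^2\Lambda^2L^2\ell.$$
The last step uses $B\le\ell$ and $\beta\ge2$.

For $f^2=q/\nu$ we have $\mathcal I=4\int|\nabla f|^2d\nu$. So the first hypothesis of (F2) holds with $c_1=1$ for positive $f$. It extends to all $f$ by applying it to $\sqrt{f^2+\eta}$ and letting $\eta\downarrow0$. Now (F2) and (11) give
$$\int q\log\frac q\nu\le\tfrac14\big(1+(D+2)\ell e^{6\beta R}\big)\mathcal I\le C\,\mathcal I.\qquad∎$$

For a smooth positive density $q$ on $\Theta$, define the free energy and its dissipation by
$$\mathcal F(q)=\int Uq+\frac1\beta\int q\log q,\qquad\mathcal D(q)=\int\Big|\nabla U+\frac1\beta\nabla\log q\Big|^2q.$$
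The objective $U$ need not satisfy gradient domination. The next lemma shows that the free energy does, up to a small defect, with a constant independent of $H$.

**Lemma 4.** *Every such $q$ satisfies $\mathcal F(q)-U^\circ\le C\beta\,\mathcal D(q)+7\epsilon H$.*

*Proof.* Let $q_I$ be the conditional density of block $I$ given the other parameters. Put
$$\mathcal Z_I=\int e^{-\beta(U-U_I)}d\theta_I,\qquad \nu_I=e^{-\beta(U-U_I)}/\mathcal Z_I.$$
By (F3), $\int q\log q\le\sum_I\mathbb E_q\int q_I\log q_I$. Together with Lemma 2, this gives
$$\mathcal F(q)-U^\circ\le6\epsilon H+\frac1\beta\sum_I\mathbb E_q\Big[\int q_I\log\frac{q_I}{\nu_I}-\log\mathcal Z_I\Big].$$
Since $\nabla_I\log(q_I/\nu_I)=\nabla_I\log q+\beta\nabla_IU$, Lemma 3 bounds the contribution of the relative entropies by $C\beta\mathcal D(q)$.

To bound $\mathcal Z_I$, take the cube of side $a=\epsilon/(\Lambda L\sqrt y)\le1$ centered at a minimizer for the block. On this cube, (7) gives $U-U_I\le|I|\epsilon/2$. Hence
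$$-\frac1\beta\log\mathcal Z_I\le\frac{|I|\epsilon}2+\frac{y|I|}\beta\log\frac1a\le|I|\epsilon.$$
These terms sum to at most $\epsilon H$. ∎

We now prove the main result.

**Theorem 2 (Horizon-free global convergence).** *Let Assumptions 1 and 2 hold.*

*(a) If $H\ge H_0$, then for every $n\ge N$,*
$$\mathbb E\big[J(\theta(n))-\rho\,\mathcal V(\theta(n))\big]\ge J^\circ-10\epsilon H.\tag{12}$$

*(b) Under Assumption 3, the first $N$ iterations use at most*
$$\log^5(M+2)\,\exp\Big(c\,\frac{\rho\,y\tau}{\epsilon}\log\frac{2\rho Gy\tau}{\epsilon}\Big)\tag{13}$$
*episodes, where $c$ is an absolute constant.*

*(c) If $H<H_0$, replace $C$ by $e^{\beta\Lambda H_0}$ in the choice of inputs. Then (12) holds with $J^*$ in place of $J^\circ$.*

*Proof.* (a) We interpolate one step of (4). With an independent Brownian motion $W$, put
$$\theta^t=\theta(n)+tY(n)+\sqrt{2/\beta}\,W_t,\qquad0\le t\le b.$$
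Let $q_t$ be the density of $\theta^t$ on $\Theta$. For $t>0$, it is an average of translated heat kernels, so it is smooth and positive. Differentiating this average gives
$$\partial_tq_t=\beta^{-1}\Delta q_t-\operatorname{div}(q_t\bar Y_t),\qquad \bar Y_t(x)=\mathbb E[Y(n)\mid\theta^t=x].$$

We also have $q_t\to q_0$ uniformly as $t\downarrow0$. Indeed, the two batches have finitely many outcomes. For each outcome, its probability and the value of $Y(n)$ are $C^1$ functions of $\theta(n)$. The associated drift map therefore tends to the identity in $C^1$, and the heat kernel is an approximate identity. Thus the free energy is continuous across steps.

Put $\omega_t=\nabla U+\beta^{-1}\nabla\log q_t$. Integration by parts, followed by the inequalities of Young and Jensen, gives
$$\frac d{dt}\mathcal F(q_t)=-\mathcal D(q_t)+\int\langle\omega_t,\nabla U+\bar Y_t\rangle q_t\le-\frac12\mathcal D(q_t)+\frac12\mathbb E|\nabla U(\theta^t)+Y(n)|^2.\tag{14}$$
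We have $b,\sigma\le1$ and $\beta\ge2y$. By Lemma 1 and (7),
$$\mathbb E|\theta^t-\theta(n)|^2\le2b^2(\Lambda^2L^2+\sigma^2)H+\frac{2byH}\beta\le5b\Lambda^2L^2H.$$
So the last expectation in (14) is at most $10b(\Lambda LL')^2H+2\sigma^2H=4\sigma^2H$.

Join the steps into a single time axis, and let $\mathcal E(t)=\mathcal F(q_t)-U^\circ-7\epsilon H$. By Lemma 4, within each step,
$$\mathcal E'(t)\le-\frac{\mathcal E(t)}{2C\beta}+2\sigma^2H.$$
The uniform initial density has zero entropy, so (6) gives $\mathcal E(0)\le\Lambda H$. For $n\ge N$, Gronwall's inequality yields
$$\mathcal E(nb)\le\Lambda He^{-nb/(2C\beta)}+4C\beta\sigma^2H\le2\epsilon H.$$
Since $\Theta$ has volume one, $\int q\log q\ge0$ for every density $q$. Hence $\mathbb EU(\theta(n))\le U^\circ+9\epsilon H$, and (12) follows from (5).

(b) The number of episodes is $2KN$. The dependence on $M$ contributes $O(\log^2(M+2))$ to $N$ and $O(\log^3(M+2))$ to $K$. All other factors are $e^{O(\beta R)}$. Substituting the constants of Theorem 1 gives (13).

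(c) Treat the whole horizon as one block. The span of $U$ is at most $\Lambda H_0$, so (F1) and (F4) give Lemma 3 with the new $C$. Lemma 2 is trivial once $U^\circ$ is replaced by $\min_\Theta U$, and $\min_\Theta U\le-J^*+\epsilon H$. With this replacement, the proofs of Lemma 4 and part (a) are unchanged. ∎

**Remark 2.** Inequality (12) gives both $\mathbb EJ\ge J^\circ-10\epsilon H$ and $\mathbb E\mathcal V\le(1+10\epsilon)H/\rho$. Taking $\rho=1/\epsilon$ therefore makes both errors $O(\epsilon)$ per stage, with no Slater condition.

With a Slater condition, a fixed $\rho$ suffices and the constraints can be met exactly.

**Corollary 1.** *Let Assumptions 1 and 3 hold. Suppose that some mixture of policies in the class has all costs at most $\alpha^{(k)}-\xi H$, where $0<\xi\le1$. Fix $0<\gamma\le\xi/4$. Run the algorithm with thresholds $\alpha^{(k)}-2\gamma H$, with $\rho=1+2/\xi$, and with $\epsilon=\gamma/40$. If $H\ge H_0$ and $n\ge N$, then with probability at least $3/4$,*
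$$J(\theta(n))\ge J^\circ-3\gamma H/\xi,\qquad S^{(k)}(\theta(n))\le\alpha^{(k)}-\gamma H\quad\text{for all }k.$$
*An episode of such a policy exceeds some budget $\alpha^{(k)}$ with probability at most $Me^{-2\gamma^2H/(9\tau^2)}$.*

*Proof.* Let $\tilde J^\circ$ and $\tilde{\mathcal V}$ refer to the tightened thresholds. Giving weight $2\gamma/\xi$ to the strictly feasible mixture, and the rest to an optimal mixture, shows that $\tilde J^\circ\ge J^\circ-2\gamma H/\xi$.

The strictly feasible mixture still has margin $\xi H/2$ after tightening. Giving it weight $\tilde{\mathcal V}(\theta)/(\tilde{\mathcal V}(\theta)+\xi H/2)$, and the rest to $\theta$, produces a mixture that meets the tightened thresholds. Hence $J(\theta)\le\tilde J^\circ+2\tilde{\mathcal V}(\theta)/\xi$, and
$$\tilde J^\circ-J+\rho\tilde{\mathcal V}\ \ge\ \max\{\tilde{\mathcal V},\ \tilde J^\circ-J\}\ \ge\ 0.$$
By Theorem 2, the left side has mean at most $\gamma H/4$ at $\theta(n)$. By Markov's inequality, it is at most $\gamma H$ with probability at least $3/4$. This proves the first claim.

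For the second claim, consider the Doob martingale of one total cost, revealing $X_0$ and then one transition at a time. By (2), its increments have conditional ranges at most $2\tau$ for $X_0$, at most $1$ for the last transition, and at most $2\tau+1$ for the others. The squares of these ranges sum to at most $9\tau^2H$. The Azuma–Hoeffding inequality and a union bound finish the proof. ∎

## V. Lower Bounds

At fixed $\epsilon$ and $\rho$, the exponent in (13) is $O(y\tau\log(2Gy\tau))$. We first show that no algorithm improves this exponent by more than a logarithm. The construction repeats the usual hidden-leaf example [22] once per forgetting time.

**Theorem 3.** *Let $\tau$ be even and let $H$ be a multiple of $\tau$. There is a family of instances with zero costs that satisfy Assumptions 1 and 3 with $G\le10\sqrt y\log(2y\tau)$, and for which the following holds. Any algorithm whose output has expected reward at least $J^*-H/8$ on every instance needs at least $2^{y\tau/2-1}-1$ episodes.*

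*Proof.* Let $A=\{0,1\}^y$, and divide time into periods of length $\tau$. In the first half of a period, the state records the actions taken. In the second half, each step pays $1$ if this record equals a secret word for that period. All other rewards are zero. Every state resets to the empty record at the end of a period, so Assumption 3 holds.

The policy draws the action bits independently, bit $i$ having log-odds $c_0\sin2\pi\theta_{h,i}$, where $c_0=\log(2y\tau)$. Differentiating gives Assumption 1 with $G=3\pi c_0\sqrt y$. Each of the $y\tau/2$ secret bits of a period can be matched with probability at least $1-1/(2y\tau)$. Hence $J^*\ge3H/8$.

Draw the secrets independently and uniformly. Let the algorithm use $n$ episodes, and regard a run of its output as one more episode. Fix a period, the other secrets, and all the algorithm's randomness. If this period always paid zero, the algorithm would try a fixed list of $n+1$ words in it. The true run is identical unless the secret is on that list. So the expected reward of the output is at most $\frac H2(n+1)2^{-y\tau/2}$. This must be at least $H/4$, which proves the claim. ∎

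For fixed $\rho$, Theorem 2(a) reaches the mixture value once $H$ is of order $\tau\epsilon^{-3}\log(M+1)$. The next result shows that, below order $\tau\epsilon^{-3}$, no policy in the class need satisfy (12).

**Theorem 4.** *Let $\tau\ge1$ be an integer, let $d\ge64$ be a power of $4$, and let $H=\tau d^{3/2}$. There is an instance with two states, two actions and $M=2d$ that satisfies Assumptions 1 and 3, and in which every policy of the class has*
$$J(\theta)-\mathcal V(\theta)\le J^\circ-\frac1{32}\Big(\frac\tau H\Big)^{1/3}H.$$
*If all instants share one parameter, then $J(\theta)-\mathcal V(\theta)\le J^\circ-(H-3\tau)/2$.*

*Proof.* Let $S=A=\{-1,1\}$, with $X_0$ uniform. The next state is $Z_h$ with probability $1/\tau$, and $X_h$ otherwise. The reward is $1$ if $Z_h=X_h$, and $0$ otherwise. Policies ignore the state and have mean action
$$a_h=\Big(1-\frac{\tau}{2H}\Big)\sin2\pi\theta_h.$$
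Assumption 1 holds for some $G$, and Assumption 3 holds because $(1-1/\tau)^\tau\le1/2$.

Put $x_h=\mathbb EX_h$, so that $x_{h+1}=x_h+(a_h-x_h)/\tau$. The expected reward lost at instant $h$ is
$$\tfrac12(1-a_hx_h)\ge\tfrac12\max\{\tau|x_{h+1}-x_h|,\ 1-|x_h|\}.\tag{15}$$

Divide time into $d$ intervals of length $\tau\sqrt d$. Let $P$ be a $d\times d$ Hadamard matrix whose first row is all ones. In interval $j$, the $2d$ costs are $(1\pm P_{kj}X_h)/2$ for $k=1,\dots,d$. All thresholds are $H/2$, so the policy $a_h\equiv0$ is feasible. If $\bar x_j$ is the average of $x_h$ on interval $j$, then
$$\mathcal V=\tfrac12\tau\sqrt d\,\|P\bar x\|_\infty\ge\tfrac12\tau\sqrt d\,|\bar x|.\tag{16}$$

A constant policy $a_h\equiv a$ has $x_h=a(1-(1-1/\tau)^h)$. Each of the two extreme constant policies therefore loses at most $\tau$. Their equal mixture is feasible, so $J^\circ\ge H-\tau$.

Now take any policy, and an interval with $|\bar x_j|\le1/4$. Either $|x_h|\le1/2$ throughout the interval, or $x_h$ varies by at least $1/4$ within it. In both cases, (15) gives a loss of at least $\tau/8$ on the interval. If at least half of the intervals are of this kind, the total loss is at least $d\tau/16$. Otherwise $|\bar x|\ge\frac14\sqrt{d/2}$, and (16) gives $\mathcal V\ge d\tau/16$. Thus
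$$J-\mathcal V\le H-\frac{d\tau}{16}\le J^\circ-\frac{d\tau}{32}.$$
Since $d\tau=(\tau/H)^{1/3}H$, this is the first claim.

A constant policy loses at least $H(1-a^2)/2$. The first row of $P$ gives it a violation of at least $|a|(H-\tau)/2$. These sum to at least $(H-\tau)/2$, which proves the second claim. ∎

## VI. Conclusions

We showed that a noisy policy gradient recursion finds a nearly feasible and globally near-optimal policy in any smooth class with separate parameters for each instant. When the chain forgets its state, the number of episodes does not grow with the horizon. The separate parameters play two roles. They reduce global suboptimality to improvements within short blocks, and they let a single policy do the work of a mixture.

The bound (13) is exponential in $1/\epsilon$, and our lower bound does not show this to be necessary. The inputs were chosen for the proof, and we report no experiments. It remains open whether a gradient method can attain a polynomial dependence on $1/\epsilon$, and whether a comparable guarantee holds with the linear critic and slow multiplier of [3].
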